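\documentclass[epj]{svjour}

\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{Loop-corrected belief propagation with growing regions finds the exact
Ising critical point in two, three and high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\institute{}

\abstract{
Loop-corrected belief propagation (LC-BP) passes messages between regions of a
lattice, and each message remembers a few regions that have already been
deleted. Short loops survive at the junctions of the regions however large the
regions are, so the predicted critical point need not approach the true one. We
prove that it does for the zero-field nearest-neighbor Ising ferromagnet on the
square lattice, on the cubic lattice, and on hypercubic lattices of
sufficiently high dimension $d$. We assume that the memory excludes loops among
regions sharing a corner. Remembering the last $2^d-1$ regions is enough, and
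so is the capacity-two rule of Zhou and Zheng on the square lattice. There the
error is $O(\ln n/n)$ for regions of side $n$. In every dimension $d\geq2$ the
predicted spontaneous magnetization at the center of a region converges to the
exact one, uniformly in the temperature.
\PACS{
 {02.70.Rr}{General statistical methods} \and
 {05.50.+q}{Lattice theory and statistics (Ising, Potts, etc.)}
}
}

\maketitle

\section{Introduction}

Belief propagation (BP) solves a spin model exactly on a tree. On a lattice,
short loops return the field of a spin to that same spin, and BP finds
ferromagnetic order at temperatures where the system has none. Zhou and Zheng
\cite{ZZ} proposed to remove this self-field by letting each message remember
up to $C$ deleted vertices. They also applied the idea to the region graph of
\cite{ZW}, whose vertices are squares of $n\times n$ spins. Their numerical
critical points for the square-lattice Ising model improve steadily with $n$.
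Is the method exact in the limit, and does it remain so on the cubic lattice,
where there is no exact solution to compare with?

Taking $n$ much larger than the correlation length does not settle this
question. Four regions meet along a junction of dimension $d-2$, and near a
junction the message-passing equations distort the lattice on the microscopic
scale for every $n$. If the distorted zone orders before the bulk does, the
equations have a spurious ferromagnetic solution however large the regions are.

Here we prove that, with a bounded memory, no such solution survives when
$d=2$, when $d=3$, or when $d$ is sufficiently large. The memory must exclude
loops among regions that share a corner. For the zero-field nearest-neighbor
ferromagnet, the LC-BP critical point then converges to the exact one as
$n\to\infty$. On the square lattice the error is $O(\ln n/n)$. Thus the fit
$0.4421-0.0746\,n^{-0.8357}$ reported in \cite{ZZ} for $C=2$ is
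pre-asymptotic: the limit is Onsager's value $0.44068\ldots$, and it is
approached faster than any power $n^{-\gamma}$ with $\gamma<1$.

Two different mechanisms are involved. For $d\leq3$ the memory turns a junction
into a point or line defect, which cannot order. In high dimensions a junction
is large enough to order. There we show that correlations spread like a random
walk that gains almost no mass, and that the deleted regions absorb this walk
at a definite rate. The dimensions from $4$ up to a large constant remain open.

We end this section with the closest earlier work. Loop corrections to BP were
developed in \cite{MR,PS,CC}. The convergence theorems that we know for loop
and cluster expansions assume that loop weights decay fast enough. They do not
cover the interval between the BP transition and the true one, which is
identified as an obstacle in \cite{Midha}. Self-avoiding walk trees were used by
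Godsil \cite{Godsil} and Weitz \cite{Weitz}. Sequences of cluster approximations
underlie the extrapolations of \cite{KB,Suzuki}, and the Simon--Lieb inequality
\cite{Simon,Lieb,DCT} gives convergent bounds on the critical point. Those
bounds concern pieces of the true lattice, whereas the graph that LC-BP solves
overlaps itself at its junctions. The field-theoretic study \cite{MFS} shows
that a defect of this general kind can change the critical behavior near it. We
know of no earlier proof that the threshold of a loop-corrected BP scheme
converges to the exact critical point. Our treatment of line defects follows an
idea familiar from percolation \cite{CK}. The mass estimate is a reversed
Simon--Lieb inequality, a strategy that we take from Duminil-Copin and Panis
\cite{DCP}.

\section{The lattice spin system}
\label{sec:system}

On a finite graph $H$ the spins $\sigma_x=\pm1$ have energy
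$-\sum_{xy\in H}\sigma_x\sigma_y$. We write $t=\tanh\beta$ and
$G_H(x,y)=\langle\sigma_x\sigma_y\rangle_H$. A vertex set $S$ is identified with
the subgraph that it induces, and $\partial S$ is the set of edges $uv$ with
$u\in S$ and $v\notin S$. On $\mathbb Z^d$, $d\geq2$, let $\beta_c$ be the
critical point and $m^*(\beta)$ the spontaneous magnetization. For
$\beta<\beta_c$ let $G(z)=\langle\sigma_0\sigma_z\rangle$ and $\chi=\sum_zG(z)$.
Distances are taken in the maximum norm, $\Lambda_k(x)$ is the cube of radius
$k$ around $x$, and $\Lambda_k=\Lambda_k(0)$. The letters $A$ and $c$ denote
positive constants that may change from line to line.

We use the Griffiths inequalities and the random-cluster (FK) representation
with $p=1-e^{-2\beta}$, including its Markov property, its monotonicity in the
boundary condition and the FKG inequality \cite{Grimmett}. We also need four
known facts.

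(F1) The Simon--Lieb inequality \cite{Simon,Lieb,DCT} states that, for
$x\in S\subset H$,
\begin{equation}
\label{eq:SL}
G_H(x,y)\leq G_S(x,y)+t\!\sum_{uv\in\partial S}\!G_S(x,u)\,G_H(v,y)\;,
\end{equation}
where $G_S(x,y)=0$ if $y\notin S$.

(F2) For $\beta<\beta_c$ the function $G$ decays exponentially \cite{ABF}. Let
$\varepsilon_\beta(k)$ be the probability, in the wired FK measure on
$\Lambda_k$, that $0$ is connected to the boundary. By Eq.~(\ref{eq:SL}),
$\varepsilon_\beta(k)\leq Ae^{-ck}$. For $d=2$ the exact correlation length
\cite{MW}, the monotonicity of $G$ \cite{MMS} and the Griffiths inequality give
$G(z)\leq e^{-2(\beta^*-\beta)|z|}$, where $\sinh2\beta\sinh2\beta^*=1$. Hence
\begin{equation}
\label{eq:eps2}
\varepsilon_\beta(k)\leq8k\,e^{-2(\beta^*-\beta)(k-1)}\qquad(d=2)\;.
\end{equation}

(F3) Call $\Lambda_k$ \emph{good} if the FK configuration restricted to it has a
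cluster touching all its faces and no other cluster of diameter at least $k$.
For $d\geq3$ and $\beta>\beta_c$, under the FK measure on $\Lambda_{2k}$ with
any boundary condition, $\Lambda_k$ is good with probability at least
$1-Ae^{-ck}$ \cite{Pisztora,Bodineau,DGR}.

(F4) The free and wired FK measures on $\mathbb Z^d$ coincide at every $\beta$,
and $m^*$ is continuous \cite{ADS,Raoufi}.

\section{The loop-corrected equation and its computation graph}
\label{sec:lcbp}

Divide $\mathbb Z^d$ into the regions $na+\{0,\ldots,n-1\}^d$,
$a\in\mathbb Z^d$. They are separated by hyperplanes that we call \emph{walls}.
Let $\underline\sigma_a$ be the configuration of region $a$, $E_a$ its internal
energy, and $E_{ab}$ its interaction energy with a neighbor $b$. The LC-BP
equation of \cite{ZZ} is
\begin{align}
\label{eq:lcbp}
q_{a\backslash\phi}(\underline\sigma_a)\propto{}&e^{-\beta E_a}
\prod_{b\sim a,\;b\notin\phi}\Bigl[\sum_{\underline\sigma_b}
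e^{-\beta E_{ab}}q_{b\backslash\phi'}(\underline\sigma_b)\Bigr]\;.
\end{align}
Here $\phi$ is a list of deleted regions. A \emph{memory rule} chooses the new
list $\phi'$ from $a$, $b$ and $\phi$, subject to
$a\in\phi'\subset\phi\cup\{a\}$. The predicted marginal of region $0$ is
$q_{0\backslash\emptyset}$. Naive region-graph BP is the rule $\phi'=\{a\}$.

Unrolling Eq.~(\ref{eq:lcbp}) from $q_{0\backslash\emptyset}$ generates walks on
the lattice of regions, which we call \emph{allowed}. Every self-avoiding walk
is allowed, and no allowed walk backtracks. A \emph{corner} is a set of $2^d$
regions indexed by $a+\{0,1\}^d$. The rule \emph{resolves corners} if every
segment of an allowed walk that stays inside one corner is self-avoiding.

Remembering the last $C\geq2^d-1$ regions resolves corners, since it forbids all
cycles of length at most $2^d$. For $d=2$ the capacity-two rule of \cite{ZZ}
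also does. In that rule, after a turn $a\to b\to b'$ the list contains either
$a$ or the fourth region of the plaquette. In the first case $a$ is kept if the
walk moves on to the fourth region. Thus the plaquette is never closed.

The \emph{computation graph} $\mathcal T$ has one \emph{block} for each allowed
walk, namely a copy of the last region of the walk. A block is joined to its
parent by copies of the $n^{d-1}$ lattice edges between their regions. The
blocks form a tree, and there is a natural projection
$\pi:\mathcal T\to\mathbb Z^d$. Start all messages at the all-plus
configuration. Summing out the blocks from the leaves shows that $\ell$ sweeps
of Eq.~(\ref{eq:lcbp}) compute the root marginal of the Ising model on
$\mathcal T$ with the blocks of depth $\ell$ frozen to plus. As
$\ell\to\infty$ the magnetization of each $x\in\mathcal T$ decreases to a limit
$g(x)$. With $o$ a central vertex of the root block, the LC-BP predictions are
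\begin{equation}
m_n(\beta)=g(o)\;,\qquad\beta_n=\inf\{\beta:m_n(\beta)>0\}\;.
\end{equation}

If $\beta<\beta_n$, the Griffiths inequalities show that the plus magnetization
vanishes everywhere on $\mathcal T$ and on its subtrees. Any initial messages
act as a mixture of boundary conditions between minus and plus. So every
message of the unrolled recursion then converges to a limit that does not depend
on the initial messages.

\begin{theorem}
\label{thm:main}
Consider the zero-field nearest-neighbor Ising ferromagnet on $\mathbb Z^d$.
There is an absolute constant $d_0$ for which the following statements hold,
uniformly in the choice of memory rule.
\begin{enumerate}
\item[(a)] If $d=2$, $d=3$ or $d\geq d_0$, and the rule resolves corners, then
$\beta_n\to\beta_c$ as $n\to\infty$.
\item[(b)] If $d=2$ and the rule resolves corners, then
$|\beta_n-\beta_c|\leq A\ln n/n$ for all large $n$.
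\item[(c)] For every $d\geq2$ and every rule,
$\sup_\beta|m_n(\beta)-m^*(\beta)|\to0$ and $\limsup_n\beta_n\leq\beta_c$.
\end{enumerate}
\end{theorem}

Part (c) does not imply part (a), because a magnetization produced at the
junctions would be exponentially small at $o$.

Memory alone cannot replace the growth of the regions. For $n=1$ the graph
$\mathcal T$ contains the tree of self-avoiding walks, whose branching number is
the connective constant $\mu$ \cite{LP}. Lyons' theorem \cite{Lyons} then gives
$\tanh\beta_1\leq1/\mu$. On the square lattice $\mu>2.62$ \cite{CG}, so
$\beta_1<0.403$ even for $C=\infty$.

The next lemma describes what the memory does at a junction. For
$x\in\mathcal T$ let $S_k(x)$ be the connected component of $x$ in
$\pi^{-1}(\Lambda_k(\pi x))$. Every edge leaving $S_k(x)$ starts at projected
distance $k$ from $x$.

\begin{lemma}
\label{lem:local}
Let the rule resolve corners. A connected set of blocks lying over one corner is
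a rooted tree of depth less than $2^d$, with at most $M=M(d)$ blocks. If
$2k+1\leq n$, then $\pi$ is at most $M$-to-one on $S_k(x)$. If in addition
$\Lambda_k(\pi x)$ meets at most two regions, then $\pi$ is injective on
$S_k(x)$.
\end{lemma}

\begin{proof}
The set has a unique block nearest to the root. The paths descending from it
project to distinct self-avoiding walks in $\{0,1\}^d$, which gives the first
claim. A cube of side at most $n$ lies inside one corner, which gives the
second. Since allowed walks do not backtrack, a connected set of blocks over two
adjacent regions has at most one block over each. \qed
\end{proof}

\section{The ferromagnetic phase}
\label{sec:ordered}

We prove part (c) and the upper bound in part (b). Let $\beta>\beta_c$.

We first extend (F3) to $d=2$. Suppose that no dual-open path of diameter at
least $k/10$ meets $\Lambda_k$, with $k$ large. Cut $\Lambda_k$ into horizontal
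strips, and also into vertical strips, of widths between $k/5$ and $k/3$. Each
strip has a lengthwise open crossing. These crossings lie in one cluster, and
every path of diameter at least $k$ meets one of them. So the cube is good. The
supposed event is increasing, so the free boundary condition is the worst. By
duality and Eq.~(\ref{eq:eps2}), the failure probability is at most
\begin{equation}
\label{eq:good2}
Ak^3e^{-c(\beta-\beta_c)k}\;,
\end{equation}
with absolute constants $A$ and $c$.

Let $\mathbb P$ be the wired FK measure on $\mathcal T$, so that
$g(o)=\mathbb P(o\leftrightarrow\infty)$. The walks with steps $e_1$ and $e_2$
are allowed, and their blocks form a binary tree. Put $k=\lfloor n/10\rfloor$.
Call an edge $PQ$ of this tree \emph{sound} if all the cubes of radius $k$
centered on the segment between the centers of $P$ and $Q$ are good. The doubled
cubes lie in $P\cup Q$, which is a copy of a lattice box. Given the
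configuration outside $P\cup Q$, the edge is therefore unsound with probability
at most $\delta_n=A(n+1)e^{-ck}$.

If two good cubes have the same radius and neighboring centers, the crossing
cluster of the first contains a path of diameter at least $2k-1$ inside the
second. Their crossing clusters are therefore connected. The same holds for
concentric good cubes of radii $j\geq2$ and $j+1$. An infinite sound path thus
carries an infinite FK cluster.

If the sound component of the root is finite and has $j$ blocks, it has one of
at most $4^j$ shapes and is bounded by $j+1$ unsound edges. At least half of
these edges can be chosen with no block in common. The component is therefore
finite with probability at most
\begin{equation}
\label{eq:peierls}
\sum_{j\geq1}4^j\delta_n^{(j+1)/2}\;.
\end{equation}
This is less than $1$ when $\delta_n\leq1/100$, and then $g(o)>0$ by the FKG
inequality. For $d=2$, Eq.~(\ref{eq:good2}) shows that this happens at
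$\beta=\beta_c+A\ln n/n$ for a suitable $A$. This is the upper bound in (b).

Now fix $k_0\geq2$. The vertex $o$ is connected to infinity if it is connected
to distance $k_0$, all cubes $\Lambda_j(o)$ with $k_0\leq j\leq k$ are good, and
the sound component of the root is infinite. On the root block, $\mathbb P$
dominates the free measure of that block. By (F4) and Eq.~(\ref{eq:peierls}),
\begin{equation}
\liminf_n m_n(\beta)\geq m^*(\beta)-\sum_{j\geq k_0}Ae^{-cj}\;,
\end{equation}
and we let $k_0\to\infty$. Conversely, at every $\beta$, $m_n$ is at most the
central magnetization of one block with plus boundary condition, which tends to
$m^*$. So $m_n\to m^*$ pointwise. The functions $m_n\leq1$ are nondecreasing,
and $m^*$ is continuous with limit $1$, so the convergence is uniform. This
proves (c).

\section{Junctions on the square and cubic lattices}
\label{sec:low}

From now on $\beta<\beta_c$ and the rule resolves corners. We must show that
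$g^*=\sup_xg(x)$ vanishes for large $n$. In this section $d\leq3$.

Fix $x\in\mathcal T$, and put $r=\lfloor(n-1)/2\rfloor$ and $S=S_r(x)$. Let
$\alpha(x)$ be the probability, in the free FK measure on $S$, that $x$ is
connected to projected distance $r$. Apply Eq.~(\ref{eq:SL}) with the frozen
blocks merged into one vertex $y$. With Lemma~\ref{lem:local} this gives
\begin{equation}
\label{eq:criterion}
g(x)\leq2dMn^d\,\alpha(x)\,g^*\;.
\end{equation}
It suffices to make the coefficient of $g^*$ at most $1/2$ for all $x$.

Choose an integer $1\leq L\leq n/30$. Call a radius $R\in(L,r-L]$
\emph{regular} if none of the $2d$ intervals of radius $L$ around the
coordinates $(\pi x)_i\pm R$ is cut by a wall. At most $4dL$ radii are not
regular. Let $Y_R$ be the set of vertices of $S$ at projected distance $R$ from
$x$. For $y\in Y_R$ let $k(y)$ be the largest $k\leq L$ such that
$\Lambda_k(\pi y)$ meets at most two regions. By Lemma~\ref{lem:local},
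$S_{k(y)}(y)$ is a subgraph of a lattice cube. Whatever the configuration
outside it, $y$ is connected to projected distance $k(y)$ with probability at
most $\varepsilon_\beta(k(y))$.

For $d=2$ take $L=\lfloor n/30\rfloor$. A regular radius $R$ exists. For
$y\in Y_R$ the cube $\Lambda_L(\pi y)$ can be cut by a wall in only one
direction, so $k(y)=L$. Every open path from $x$ to distance $r$ visits $Y_R$,
and hence $\alpha(x)\leq4Mn\,\varepsilon_\beta(L)$. By Eq.~(\ref{eq:eps2}), the
coefficient in Eq.~(\ref{eq:criterion}) is at most
$An^4e^{-c(\beta_c-\beta)n}$, with absolute constants. This completes the proof
of (b), and of (a) for $d=2$.

For $d=3$ the junctions are lines, and $Y_R$ cannot avoid them. Take
$L=\lceil A\ln n\rceil$, with $A=A(\beta)$ so large that
$6Mn^2\varepsilon_\beta(L)\leq1$. Let $R$ be regular. If $k(y)=k<L$, then both
coordinates of $\pi y$ along its face of the cube are within $k+1$ of a wall.
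Therefore
\begin{equation}
\label{eq:count}
\#\{y\in Y_R:k(y)=k\}\leq24M(k+1)^2\qquad(k<L)\;.
\end{equation}
The point is that this bound does not depend on $n$.

Choose $k_0\geq1$ such that $\varepsilon_\beta(k)\leq1/2$ for $k\geq k_0$, and
let $n$ be so large that $L\geq k_0$. If $k(y)\geq k_0$, let $N_y$ be the event
that $y$ is not connected to projected distance $k(y)$. Otherwise let $N_y$ be
the event that all edges at $y$ are closed. These events are decreasing, and
they depend only on the shell between the radii $R-L$ and $R+L$. Condition on
the edges outside this shell. In the two cases $N_y$ has probability at least
$e^{-2\varepsilon_\beta(k(y))}$ and $e^{-12\beta}$, respectively. By the FKG
inequality and Eq.~(\ref{eq:count}), all the $N_y$ occur together with
conditional probability at least $e^{-B}$, where
\begin{equation}
B=2+288\beta Mk_0^3+48M\sum_{k\geq k_0}(k+1)^2\varepsilon_\beta(k)
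\end{equation}
is finite and independent of $n$. In that event no open path crosses the shell.

There are at least $(r-14L)/(2L+1)$ regular radii with disjoint shells.
Conditioning on them in turn gives $\alpha(x)\leq e^{-cn/\ln n}$. The
coefficient in Eq.~(\ref{eq:criterion}) tends to zero, and (a) follows for
$d=3$.

\section{Junctions in high dimensions}
\label{sec:high}

For $d\geq4$ a junction meets a shell in a number of points that grows with $n$,
and the preceding argument fails. We use instead the blocks that the memory has
removed.

Each lattice edge $uv$ leaving the region of a block defines a \emph{slot} of
that block. The slots on one side of the block form a \emph{face}. A face is
\emph{present} if a block is attached there, and then its slots are edges of
$\mathcal T$, shared by the two blocks. Otherwise it is \emph{absent}. For a
slot $e=uv$ put
\begin{equation}
s(e)=\tfrac12\bigl[g(u)+g(v)\bigr]\;,
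\end{equation}
with $g(v)=0$ if the face is absent. The following lemma is proved in Appendices
A and B.

\begin{lemma}
\label{lem:kernel}
There is $d_0$ with the following property. Let $d\geq d_0$ and
$\beta<\beta_c$, and let $D$ be a block or the union of two adjacent blocks.
There are numbers $\kappa_D(x,e)\geq0$, for $x\in D$ and slots $e=uv$ on the
boundary of $D$, such that
\begin{gather}
g(x)\leq\sum_e\kappa_D(x,e)\,s(e)\;,\label{eq:k1}\\
\kappa_D(x,e)\leq2t\,G(\pi x-\pi u)\;,\label{eq:k2}\\
\sum_e\kappa_D(x,e)\leq1.02\;.\label{eq:k3}
\end{gather}
For two blocks, $\kappa_D$ is invariant under the reflection that exchanges
them.
\end{lemma}

For a slot $e=uv$ between blocks $P$ and $Q$, let
$\Pi(e,\cdot)=\frac12[\kappa_{P\cup Q}(u,\cdot)+\kappa_{P\cup Q}(v,\cdot)]$.
This measure has mass at most $1.02$ and is symmetric under the reflection. For
a slot $e=uv$ in an absent face of $P$, let
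$\Pi(e,\cdot)=\frac12\kappa_P(u,\cdot)$, which has mass at most $0.51$. In both
cases
\begin{equation}
\label{eq:sub}
s(e)\leq\sum_{e'}\Pi(e,e')\,s(e')\;.
\end{equation}

Fix a slot $e_0$, and locate slots by their projected midpoints. In each
direction choose a wall nearest to $e_0$. These $d$ walls determine a corner.
Let $\mathcal S$ be the maximal connected set of blocks over this corner to
which $e_0$ belongs. By Lemma~\ref{lem:local} it is a finite rooted tree. Each
block $P\in\mathcal S$ has $d$ \emph{inner} faces $(P,1),\ldots,(P,d)$, which
lie in the chosen walls. Its other faces are at distance at least $n/2$ from
$e_0$.

We assign a weight $\omega$ to every inner face and to its slots. Give the top
block of $\mathcal S$ a fictitious parent face with weight $1$ and no direction.
If the parent face of $Q$ has weight $\omega_Q$, each other inner face of $Q$
gets the weight
\begin{equation}
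\label{eq:weights}
\omega_Q\times
\begin{cases}
0.52&\text{if it is absent,}\\
0.7&\text{if it is present and is a U-turn,}\\
0.8&\text{otherwise.}
\end{cases}
\end{equation}
Here a face of $Q$ is a U-turn if it has the same direction as the parent face
of the parent of $Q$. All weights lie between $2^{-2^d}$ and $1$.

Let $f$ be a present inner face of direction $i$, between a parent $P$ and a
child $Q$. We claim that for every $j\neq i$,
\begin{equation}
\label{eq:super}
\frac{\omega(P,j)+\omega(Q,j)}{\omega(f)}\leq1.95\;.
\end{equation}
There are three cases.
\begin{enumerate}
\item If $(P,j)$ is not the parent face of $P$, the ratio is at most
$0.8/0.7+0.8<1.95$.
\item If $(P,j)$ is the parent face of $P$ and $f$ is not a U-turn, then $(Q,j)$
is a U-turn or is absent. The ratio is at most $1/0.8+0.7=1.95$.
\item If $(P,j)$ is the parent face of $P$ and $f$ is a U-turn, the last three
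steps have directions $i,j,i$. A step through $(Q,j)$ would close a plaquette,
so the memory makes this face absent. The ratio is $1/0.7+0.52<1.95$.
\end{enumerate}

For $e\in f$, the measure $\Pi(e,\cdot)$ gives equal mass to $(P,j)$ and
$(Q,j)$. Since $1.02\times1.95/2<0.995$, we obtain
\begin{equation}
\label{eq:contract}
\sum_{e'\ \mathrm{inner}}\Pi(e,e')\,\omega(e')\leq0.995\,\omega(e)\;.
\end{equation}
This also holds when $e$ is in an absent inner face of $P$. In that case every
inner face of $P$ has weight at most $\omega(e)/0.52$, and $0.51/0.52<0.995$.

Choose $N=N(d)$ with $0.995^N2^{2^d}\leq1/4$. Call a step from $e$ to $e'$ long
if its length exceeds $n/(4N)$. By Eq.~(\ref{eq:k2}) and $\chi<\infty$, the long
steps from any slot have total mass at most some $\tau_n\to0$. Iterate
Eq.~(\ref{eq:sub}) $N$ times from $e_0$. A sequence without long steps stays on
inner faces of $\mathcal S$, where Eq.~(\ref{eq:contract}) applies. The
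remaining sequences have total mass at most $N2^N\tau_n$. Thus
\begin{equation}
s(e_0)\leq\bigl(\tfrac14+N2^N\tau_n\bigr)g^*\leq\tfrac12g^*
\end{equation}
for large $n$, uniformly in $e_0$. Equations (\ref{eq:k1}) and (\ref{eq:k3}) for
single blocks now give $g^*\leq0.51\,g^*$, so $g^*=0$. This completes the proof
of Theorem~\ref{thm:main}.

\section{Conclusion}

For the zero-field Ising ferromagnet on the square lattice, the cubic lattice
and lattices of sufficiently high dimension, LC-BP with growing regions and a
fixed memory that resolves corners is asymptotically exact. At every fixed
temperature above the critical one its spurious solutions disappear at a finite
region size, and its magnetization curve converges uniformly to the true curve.
The memory enters the proof at the junctions. It leaves only a bounded number of
blocks around each corner, and it creates the absent faces that absorb
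correlations.

Several questions remain. We expect part (a) to hold also for $4\leq d<d_0$, but
we have not proved it, and our value of $d_0$ is large. Only the bound
(\ref{eq:k3}) uses high dimension. We have no rate of convergence for $d\geq3$,
and we do not know whether the logarithm in part (b) can be removed. The proofs
rely on ferromagnetic correlation inequalities, so they say nothing about spin
glasses.

\begin{appendix}

\section*{Appendix A: A symmetric exit kernel}

We use the backbone representation \cite{Aizenman}. For a finite graph $H$ let
$Z_H(U)=\sum_Ft^{|F|}$, summed over the edge sets $F$ whose set of odd-degree
vertices is $U$. Then $G_H(x,y)=Z_H(\{x\}\triangle\{y\})/Z_H(\emptyset)$.

Order the edges at each vertex. A set $F$ in the numerator determines a walk from
$x$ as follows. At the current vertex, test the untested edges in order until one
of them belongs to $F$, and cross it. Stop at the first visit to $y$. By parity
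the walk cannot get stuck earlier.

An initial segment $\gamma$, ending at $z$, determines the set $\bar\gamma$ of
tested edges. The sets $F$ whose walk begins with $\gamma$ contribute
$\rho_H(\gamma)\,G_{H\setminus\bar\gamma}(z,y)$ to $G_H(x,y)$, where
\begin{equation}
\label{eq:rho}
\rho_H(\gamma)=t^{|\gamma|}\frac{Z_{H\setminus\bar\gamma}(\emptyset)}
{Z_H(\emptyset)}
=t^{|\gamma|}\!\!\prod_{e=ww'\in\bar\gamma}\frac1{1+tG_{H_e}(w,w')}\;.
\end{equation}
Here $H_e$ is $H$ without $e$ and without the edges tested before $e$. By the
Griffiths inequalities, $\rho_H(\gamma)\leq\rho_D(\gamma)$ if $\gamma$ lies in
$D\subset H$.

Write $\gamma:x\to u$ for the possible walks in $D$ that end at their first
visit to $u$. Then
\begin{align}
\sum_{\gamma:x\to u}\rho_D(\gamma)&=G_D(x,u)\;,\label{eq:total}\\
\sum_{\gamma:x\to u,\;w\in\gamma}\rho_D(\gamma)&\leq G_D(x,w)\,G_D(w,u)\;.
\label{eq:through}
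\end{align}
The second bound follows by cutting at the first visit to $w$. Separating the
walks that avoid a vertex set $W\not\ni z$ from the others gives
\begin{equation}
\label{eq:avoid}
G_{H-W}(z,y)\geq G_H(z,y)-\sum_{w\in W}G_H(z,w)G_H(w,y)\;,
\end{equation}
where the left side is $0$ if $y\in W$.

Let $D$ be a lattice box. At each vertex put the edges leaving $D$ first in the
order. The first exit of a walk from $D$ then takes place at its first visit to
the exit vertex $u$. Stopping at that exit would produce the value $g(v)$ on the
outer side of the wall, as in Eq.~(\ref{eq:SL}). To produce the average of the
two sides, we also stop at random on the inner side.

Let $k_u$ be the number of lattice edges that leave $D$ at $u$. For
$\eta\in\{0,1\}$ put $p_u=\eta k_ut/(1+k_ut)$. At the first visit to each $u$,
before testing any edge, stop with probability $p_u$. Otherwise continue, and
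stop just after the first exit from $D$. Define
\begin{equation}
K_\eta(x,u)=\sum_{\gamma:x\to u}\rho_D(\gamma)
\prod_{w\in\gamma,\;w\neq u}(1-p_w)\;,
\end{equation}
where the product is over distinct vertices, and
\begin{equation}
\kappa_D(x,uv)=\frac{2t}{1+k_ut}\,K_1(x,u)\;.
\end{equation}

Take $\eta=1$. Let $H$ be a truncation of $\mathcal T$, and let $y$ be its
merged frozen boundary. By Eq.~(\ref{eq:rho}) and the Griffiths inequalities,
the walks stopped at $u$ contribute at most $p_uK_1(x,u)G_H(u,y)$ to $G_H(x,y)$.
Those leaving through $uv$ contribute at most $(1-p_u)tK_1(x,u)G_H(v,y)$. Since
$p_u/k_u=(1-p_u)t=t/(1+k_ut)$ at boundary vertices, removing the truncation
gives Eq.~(\ref{eq:k1}). Equation (\ref{eq:k2}) follows from
Eq.~(\ref{eq:total}). The reflection that exchanges two blocks fixes no vertex,
so the edge orders in $D$ can be chosen invariant under it. Then $\kappa_D$ is
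invariant too.

\section*{Appendix B: The mass of the exit kernel}

It remains to prove Eq.~(\ref{eq:k3}), which is a statement about boxes of
$\mathbb Z^d$. Let $d\geq9$ and $\beta<\beta_c$. Put
\begin{equation}
\psi_\eta(D,x)=\sum_uK_\eta(x,u)\bigl[p_u+(1-p_u)k_ut\bigr]\;.
\end{equation}
Thus $\psi_1=\sum_e\kappa_D(x,e)$ and
$\psi_0=t\sum_{uv\in\partial D}G_D(x,u)$. Let $\Phi(\beta)$ be the supremum of
$\psi_0$ over all finite boxes $D$ and all $x\in D$.

The infrared bound \cite{FSS} states that
$0\leq\widehat G(\theta)\leq[2d\beta(1-\widehat J(\theta))]^{-1}$, where
$\widehat J(\theta)=d^{-1}\sum_i\cos\theta_i$. By Jensen's inequality, the mean
of $(1-\widehat J)^{-j}$ over the Brillouin zone is nonincreasing in $d$. For
$j=1$ and $d=3$ it is less than $2$, so $G(0)=1$ gives $2dt\leq2$. For $j=4$ and
$d=9$ it is a finite number $I$. Since $G$ increases with $\beta$, and
$2d\beta_c>1$ by Eq.~(\ref{eq:SL}), the convolution powers of $G$ satisfy
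\begin{equation}
\label{eq:conv}
G\leq G^{*2}\leq G^{*3}\leq G^{*4}\leq I\;.
\end{equation}
We shall show that, for $\eta=0$ and $\eta=1$,
\begin{equation}
\label{eq:boot}
\Phi\leq2\quad\Longrightarrow\quad\psi_\eta(D,x)\leq1+390\,I/d\;.
\end{equation}

\emph{Step 1: the reversed inequality.} Let
$\widetilde G(z)=t\sum_{z'\sim z}G(z')$. By Eq.~(\ref{eq:SL}),
$G(z)\leq\widetilde G(z)$ for $z\neq0$. For $w\in D$ define
\begin{equation}
b(w)=\sum_{uv\in\partial D}G(w-u)\bigl[\widetilde G(w-u)+\widetilde G(w-v)\bigr]\;.
\end{equation}
Run the stopped walk in a large cube $H\supset D$ of $\mathbb Z^d$. If $e=ww'$
is tested from $w$, then Eq.~(\ref{eq:SL}) gives
\begin{equation}
G_{H_e}(w,w')-G_{D_e}(w,w')\leq t\!\sum_{uv\in\partial D}\!G(w-u)G(v-w')\;,
\end{equation}
where $G_{D_e}(w,w')=0$ if $w'\notin D$. After multiplication by $t$ and
summation over $w'\sim w$, the right side is at most $tb(w)$. Comparing the
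products in Eq.~(\ref{eq:rho}), we find for $\gamma:x\to u$ that
\begin{equation}
\label{eq:rholower}
\rho_H(\gamma)\geq\rho_D(\gamma)\Bigl[1-t\sum_{w\in\gamma}b(w)\Bigr]_+\;.
\end{equation}
The same bound, multiplied by $t$, holds for $\gamma$ followed by an exit edge
$uv$.

Consider a stopped walk with endpoint $z\in\{u,v\}$, and let $W$ be the set of
its other vertices. Every tested edge meets $W$. So for $y\notin W$ the factor
$G_{H\setminus\bar\gamma}(z,y)$ is at least $G_{H-W}(z,y)$. By
Eq.~(\ref{eq:avoid}), the sum of these factors over $y$ is, in the limit
$H\uparrow\mathbb Z^d$, at least
\begin{equation}
\label{eq:chilower}
\chi\Bigl[1-\sum_{w\in W}G(z-w)\Bigr]_+\;.
\end{equation}

Different stopped walks correspond to disjoint events. Their contributions,
summed over $y$, therefore total at most $\chi$. We insert
Eqs.~(\ref{eq:rholower}) and (\ref{eq:chilower}), divide by $\chi$, and use
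$[1-X]_+[1-Y]_+\geq1-X-Y$ and $p_u\leq k_ut$. The result is
\begin{align}
\psi_\eta-1\leq t\sum_{uv\in\partial D}\;&\sum_{\gamma:x\to u}\rho_D(\gamma)
\sum_{w\in\gamma}\bigl[2tb(w)\nonumber\\
&+\widetilde G(w-u)+\widetilde G(w-v)\bigr]\;.
\end{align}
Equation (\ref{eq:through}) now yields
\begin{equation}
\label{eq:error}
\psi_\eta-1\leq(2\Phi+1)\,t\sum_{w\in D}G_D(x,w)\,b(w)\;.
\end{equation}

\emph{Step 2: sums over layers.} Let $\mathbb H=\{z:z_1\geq0\}$, and put
$\ell(i,k)=t\sum_{w_1=k}G_{\mathbb H}(ie_1,w)$. Exhausting $\mathbb H$ by boxes
gives $\ell(i,0)\leq\Phi$. Translation invariance along the boundary gives
$\ell(0,k)=\ell(k,0)$. For $i,k\geq1$, Eq.~(\ref{eq:SL}) with
$S=\mathbb H+e_1$ gives
\begin{equation}
\ell(i,k)\leq\ell(i-1,k-1)+\ell(i-1,0)\,\ell(0,k)\;.
\end{equation}
Hence $\ell(i,k)\leq\Phi+k\Phi^2$.

If $w$ lies at depth $k\geq0$ from a face of $D$, that face contributes to
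$b(w)$ at most
\begin{equation}
b_k=\sum_{z_1=k}G(z)\bigl[\widetilde G(z)+\widetilde G(z+e_1)\bigr]\;.
\end{equation}
The sum of $tG_D(x,w)$ over the layers of depth $0$ of all the faces is
$\psi_0\leq\Phi$. For the deeper layers we enclose $D$ in a half-space, one face
at a time. This gives
\begin{equation}
\label{eq:layers}
t\sum_wG_D(x,w)b(w)\leq\Phi b_0+2d(\Phi+\Phi^2)\sum_{k\geq1}kb_k\;.
\end{equation}

\emph{Step 3: the coefficients $b_k$.} Apply Eq.~(\ref{eq:SL}) to each
half-space $\{u:u_1\leq j\}$ with $0\leq j<z_1$, and add the results. This gives
\begin{equation}
\label{eq:moment}
z_1G(z)\leq t\,G^{*2}(z-e_1)\qquad(z_1\geq0)\;.
\end{equation}
If $z_1\geq1$, then in each term of $G^{*2}(z)$ one of the two arguments has a
positive first coordinate. By Eqs.~(\ref{eq:conv}) and (\ref{eq:moment}) and
lattice symmetry, $G^{*2}(z)\leq2tI$ for all $z\neq0$. Therefore
\begin{align}
b_0&\leq t\sum_{e\sim0}\bigl[G^{*2}(e)+G^{*2}(e+e_1)\bigr]\nonumber\\
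&\leq tI+8dt^2I\leq9tI\;.
\end{align}

Next let $z_1\geq1$. The quantity $\widetilde G(z)+\widetilde G(z+e_1)$ is $t$
times a sum of $4d$ values $G(z')$. All of them have $z_1'\geq z_1$, except the
single term $z'=z-e_1$. By Eq.~(\ref{eq:moment}),
\begin{equation}
z_1\bigl[\widetilde G(z)+\widetilde G(z+e_1)\bigr]\leq
tG(z-e_1)+t^2\sum_{z'}G^{*2}(z'-e_1)\;.
\end{equation}
We multiply by $G(z)\leq tG^{*2}(z-e_1)$ and sum over $z$, obtaining
\begin{equation}
\sum_{k\geq1}kb_k\leq t^2I+4dt^3I\leq5t^2I\;.
\end{equation}
If $\Phi\leq2$, Eqs.~(\ref{eq:error}) and (\ref{eq:layers}) give
$\psi_\eta-1\leq5(18+60)\,tI$. Since $t\leq1/d$, this is Eq.~(\ref{eq:boot}).

\emph{Step 4: continuity.} The Lebowitz inequality \cite{Lebowitz} gives
\begin{equation}
0\leq\partial_\beta G_D(x,u)\leq\sum_w\sum_{w'\sim w}G(x-w)G(w'-u)\;,
\end{equation}
and the sum of the right side over $u$ is $2d\chi^2$. The functions
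$\psi_0(D,x)$ are thus uniformly Lipschitz on compact subsets of $[0,\beta_c)$.
So $\Phi$ is continuous there, and $\Phi(0)=0$. Choose $d_0\geq9$ with
$390\,I/d_0\leq0.02$. For $d\geq d_0$, Eq.~(\ref{eq:boot}) with $\eta=0$ shows
that $\Phi$ takes no value in $(1.02,2]$. Hence $\Phi\leq1.02$ on all of
$[0,\beta_c)$. Equation (\ref{eq:boot}) with $\eta=1$ then gives
Eq.~(\ref{eq:k3}), and Lemma~\ref{lem:kernel} is proved.

\end{appendix}

\begin{thebibliography}{99}

\bibitem{ZZ} H.-J. Zhou, W.-M. Zheng, \emph{Loop-corrected belief propagation
for lattice spin models}, Eur. Phys. J. B \textbf{88}, 336 (2015)
\bibitem{ZW} H.-J. Zhou, C. Wang, J. Stat. Phys. \textbf{148}, 513 (2012)
\bibitem{MR} A. Montanari, T. Rizzo, J. Stat. Mech. P10011 (2005)
\bibitem{PS} G. Parisi, F. Slanina, J. Stat. Mech. L02003 (2006)
\bibitem{CC} M. Chertkov, V.Y. Chernyak, J. Stat. Mech. P06009 (2006)
\bibitem{Midha} S. Midha, G.M. Sommers, J. Tindall, D.A. Abanin, \emph{Belief
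propagation and tensor network expansions for many-body quantum systems:
rigorous results and fundamental limits}, arXiv:2604.03228 (2026)
\bibitem{Godsil} C.D. Godsil, J. Graph Theory \textbf{5}, 285 (1981)
\bibitem{Weitz} D. Weitz, in \emph{Proc. 38th ACM Symposium on Theory of
Computing} (2006), p. 140
\bibitem{KB} R. Kikuchi, S.G. Brush, J. Chem. Phys. \textbf{47}, 195 (1967)
\bibitem{Suzuki} M. Suzuki, J. Phys. Soc. Jpn. \textbf{55}, 4205 (1986)
\bibitem{Simon} B. Simon, Commun. Math. Phys. \textbf{77}, 111 (1980)
\bibitem{Lieb} E.H. Lieb, Commun. Math. Phys. \textbf{77}, 127 (1980)
\bibitem{DCT} H. Duminil-Copin, V. Tassion, Commun. Math. Phys. \textbf{343},
725 (2016)
\bibitem{MFS} M.A. Metlitski, C.A. Fuertes, S. Sachdev, Phys. Rev. B
\textbf{80}, 115122 (2009)
\bibitem{CK} M. Campanino, A. Klein, Commun. Math. Phys. \textbf{135}, 483
(1991)
\bibitem{DCP} H. Duminil-Copin, R. Panis, \emph{An alternative approach for the
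mean-field behaviour of weakly self-avoiding walks in dimensions $d>4$},
preprint (2024)
\bibitem{Grimmett} G. Grimmett, \emph{The Random-Cluster Model} (Springer, 2006)
\bibitem{ABF} M. Aizenman, D.J. Barsky, R. Fern\'andez, J. Stat. Phys.
\textbf{47}, 343 (1987)
\bibitem{MW} B.M. McCoy, T.T. Wu, \emph{The Two-Dimensional Ising Model}
(Harvard University Press, 1973)
\bibitem{MMS} A. Messager, S. Miracle-Sol\'e, J. Stat. Phys. \textbf{17}, 245
(1977)
\bibitem{Pisztora} A. Pisztora, Probab. Theory Relat. Fields \textbf{104}, 427
(1996)
\bibitem{Bodineau} T. Bodineau, Probab. Theory Relat. Fields \textbf{132}, 83
(2005)
\bibitem{DGR} H. Duminil-Copin, S. Goswami, A. Raoufi, Commun. Math. Phys.
\textbf{374}, 891 (2020)
\bibitem{ADS} M. Aizenman, H. Duminil-Copin, V. Sidoravicius, Commun. Math.
Phys. \textbf{334}, 719 (2015)
\bibitem{Raoufi} A. Raoufi, Ann. Probab. \textbf{48}, 760 (2020)
\bibitem{LP} R. Lyons, Y. Peres, \emph{Probability on Trees and Networks}
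(Cambridge University Press, 2016), Sect. 3.3
\bibitem{Lyons} R. Lyons, Commun. Math. Phys. \textbf{125}, 337 (1989)
\bibitem{CG} A.R. Conway, A.J. Guttmann, J. Phys. A \textbf{26}, 3719 (1993)
\bibitem{Aizenman} M. Aizenman, Commun. Math. Phys. \textbf{86}, 1 (1982)
\bibitem{FSS} J. Fr\"ohlich, B. Simon, T. Spencer, Commun. Math. Phys.
\textbf{50}, 79 (1976)
\bibitem{Lebowitz} J.L. Lebowitz, Commun. Math. Phys. \textbf{35}, 87 (1974)

\end{thebibliography}

\end{document}
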